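# On the size of facial completely positive reformulations of equality-constrained domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convexification procedure of Peña, Vera and Zuluaga requires each equality constraint to be non-negative on the solution set of the preceding ones. Squaring enforces this. For equations of degree $d$ in $n$ variables, it leads to a completely positive cone of order $2d$ and dimension $\Theta(n^{2d})$. We ask how much auxiliary variables can save among reformulations that meet this requirement, which we call *facial*.

Fix $d\ge2$ and take a generic system of $\lfloor n/2\rfloor$ equations with a regular positive solution. We show that a facial reformulation of order $2d-a$, with $1\le a<d$, needs $\Omega(n^{2-2/(a+2)})$ variables, and that one of order at most $d$ needs $\Omega(n^2)$. So squaring has the least order possible with $O(n)$ variables and, up to a constant, the least dimension possible at any order $r\ge d$. The bounds on the number of variables persist when the orthant is replaced by any fixed closed semialgebraic set.

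Smaller orders can give smaller cones. One equation of degree $d$ divisible by three has a facial reformulation of dimension $O(n^{4d/3})$. This is optimal in the worst case among facial reformulations of order at least four whose certificate multipliers grow at most like a fixed power of the inverse accuracy.

## 1 Introduction

A completely positive reformulation moves the non-convexity of an optimization problem into a cone that does not depend on the data. Burer [6] obtained such reformulations for mixed-binary quadratic programs. Peña, Vera and Zuluaga [14, 15] extended them to polynomial programs by means of a certificate of non-negativity for equality-constrained domains. Besides conditions at infinity, their procedure has one hypothesis: each constraint must be non-negative on the solution set of the constraints before it. This is also the hierarchy of copositivity of Arima, Kim and Kojima [2]. Kim, Kojima and Toh [9] explain it as the selection of a face of the cone, and show that this view covers most known reformulations.

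The hypothesis cannot simply be omitted [14, Section 5.4]. The usual remedy is to square the constraints, which is why the degree $2d$ appears in [14, Theorem 12] and in the later certificates of Kuryatnikova, Vera and Zuluaga [10]. The dimension of the cone then grows from about $n^d$ to about $n^{2d}$. Squaring uses little of the available freedom, since one may add variables and impose any number of nested non-negative constraints, which need not be sums of squares.

We show that, for generic systems of $\lfloor n/2\rfloor$ equations with a regular positive solution, this freedom does not reduce the dimension at any order $r\ge d$ by more than a constant factor. Lowering the order even to $2d-1$ forces $\Omega(n^{4/3})$ variables. A comparison of numbers of coefficients cannot give this, because the data consist of only $O(n^{d+1})$ numbers. We also construct smaller reformulations of order below $d$. Under a growth condition on the multipliers in the certificate, their exponents are optimal up to rounding.

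We know of no earlier lower bounds of this kind. The results of Scheiderer [16], Averkov [3], and Bodirsky, Kummer and Thom [5] concern semidefinite representations. Anthony et al. [1] count the auxiliary variables needed to make a function of binary variables quadratic, which is a different model.

Our proof differentiates a certificate twice with respect to the coefficients of the system. The result is, up to a small error, a positive semidefinite matrix of low rank whose entries are polynomials of degree $r$ in the variables of the reformulation. We then show that the entries of such a matrix must span a large space. The first step uses the second-order envelope argument of comparative statics [17]. The use of lowest-order Taylor terms at a generic point follows [16].

Section 2 describes the model and states the main result, Theorem 3. Section 3 discusses the multipliers and states a bound that applies at all orders. Section 4 gives the constructions, and Section 5 works out some cases. Section 6 contains the proofs of the lower bounds. Section 7 lists what remains open.

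## 2 A lower bound for facial reformulations

As in [14], $\mathbb R_r[z]$ denotes the polynomials of degree at most $r$, and $\mathcal P_r(K)$ those that are non-negative on $K$. Norms are Euclidean, and the norm of a polynomial is that of its coefficient vector. The vector of ones is $e$. For $h=(h_1,\dots,h_m)\in\mathbb R_d[x]^m$ put

$$S_h=\{x\in\mathbb R^n_+ : h(x)=0\}.$$

**Definition 1.** Let $K\subseteq\mathbb R^N$ be a closed semialgebraic set, with coordinates $z=(x,w)$ and $N\ge n$. A *facial reformulation of $h$ of order $r\ge1$ over $K$* is a finite sequence $F_1,\dots,F_s\in\mathbb R_r[z]$ such that, with $K_1=K$ and $K_{i+1}=K_i\cap F_i^{-1}(0)$,

(i) $F_i\in\mathcal P_r(K_i)$ for $i=1,\dots,s$, and

(ii) $S_h=\{x : (x,w)\in K_{s+1}\text{ for some }w\}$.

Its *size* is $\binom{N+r}{r}$.

Condition (i) is the non-negativity hypothesis of [14, Theorem 10]. The associated conic program has feasible set

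$$\{Y\in\mathcal P_r(K)^* : Y(1)=1,\ Y(F_i)=0,\ i=1,\dots,s\}, \tag{1}$$

and the size is the number of entries of $Y$. For $K=\mathbb R^N_+$, the cone in (1) is the completely positive cone $\mathrm{Copos}(N,r)^*$. Our lower bounds do not assume any condition at infinity.

The polynomial $F_1=|h|^2$ is always a facial reformulation, of order $2d$ and size $\binom{n+2d}{2d}$. Auxiliary variables can improve on it.

**Example 2.** Let $h$ be a single cubic. Write $h=\sum_{l=0}^n x_lq_l(x)$ with $x_0=1$ and $q_l$ quadratic. Let each $t_l$ be the difference of two new non-negative variables. Then

$$F_1=\sum_{l=0}^n(t_l-q_l(x))^2+\Big(\sum_{l=0}^n x_lt_l\Big)^2$$

is a facial reformulation of size $O(n^4)$, whereas squaring gives size $\Theta(n^6)$.

Call $h$ *regular* if it has a zero with positive coordinates at which its Jacobian has rank $m$. The regular systems form an open subset of $\mathbb R_d[x]^m$. The terms "null" and "almost every" refer to Lebesgue measure on this space. Our main result limits what auxiliary variables can do for a system of many equations.

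**Theorem 3.** *For every $d\ge2$ there is $c>0$ with the following property. Assume $1\le m\le n/2$, and let $K\subseteq\mathbb R^N$ be closed and semialgebraic. Assume that the set of regular $h\in\mathbb R_d[x]^m$ with a facial reformulation of order $r$ over $K$ is not null.*

(a) *If $r=2d-a$ with $1\le a<d$, then*
$$N\ge c\,\min\{mn,\ (mn^a)^{2/(a+2)}\}.$$

(b) *If $r\le d$, then $N\ge c\,mn$.*

*Proof.* See Section 6. □

The set $K$ is fixed before $h$ is chosen. The polynomials $F_i$, and their number, may depend on $h$ in any way.

**Corollary 4.** *Fix $d\ge2$, and let $n\ge2$ and $m=\lfloor n/2\rfloor$. For almost every regular $h\in\mathbb R_d[x]^m$, every facial reformulation of order $r$ over $\mathbb R^N_+$ satisfies the following, with constants that depend only on $d$.*

(a) *If $r<2d$, then $N=\Omega(n^{4/3})$.*

(b) *If $r\ge d$, then its size is $\Omega(n^{2d})$.*

*Proof.* There are countably many pairs $(N,r)$, so the bounds of Theorem 3 hold for all of them outside one null set. They read $N=\Omega(n^{(2a+2)/(a+2)})$ for $r=2d-a>d$, and $N=\Omega(n^2)$ for $r\le d$. This gives (a), and (b) for $r=d$.

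For $d<r<2d$, the size is at least $N^r/r!$, and

$$(2d-a)(2a+2)-2d(a+2)=2a(d-a-1)\ge0.$$

For $r\ge2d$, use $N\ge n$. □

**Remark 5.** Definition 1 covers all faces of $\mathcal P_r(K)^*$, exposed or not. Any face is the last term of a finite chain that starts at the whole cone, in which each term is an exposed face of the previous one. The exposing functionals are polynomials $F_i$ that satisfy (i). The set $K_{s+1}$ then consists of the points of $K$ whose evaluation functionals lie in the face.

## 3 About the multipliers in the certificate

Condition (i) enters our proofs only through the following instance of the certificate for compact domains in [13] and [14, Theorem 1]. Put $K^R=\{z\in K:|z|\le R\}$.

**Proposition 6.** *Let $F_1,\dots,F_s$ be a facial reformulation of $h$ over $K$. For all $R,\varepsilon>0$ there is $\lambda\in\mathbb R^s$ such that*

$$\sum_{i=1}^s\lambda_iF_i(z)\ge|h(x)|^2-\varepsilon\quad\text{for all }z\in K^R. \tag{2}$$

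*Proof.* Suppose a polynomial $\varphi$ is positive on $K_{i+1}\cap K^R$. On the compact set $\{z\in K_i\cap K^R:\varphi(z)\le0\}$, the polynomial $F_i$ is positive. Hence $\varphi+\lambda_iF_i$ is positive on $K_i\cap K^R$ for large $\lambda_i$. Start from $\varphi=\varepsilon-|h|^2$ and apply this for $i=s,\dots,1$. □

Let $\kappa\ge0$ be an integer. We say that the reformulation has *multiplier exponent* $\kappa$ if, for each $R$, there is $C$ such that (2) can be met with $|\lambda|\le C\varepsilon^{-\kappa}$ for all $\varepsilon\in(0,1)$. The constant $C$ may depend on $R$, on $h$ and on the reformulation. Squaring has exponent $0$, and the constructions of Section 4 have exponent $1$.

With a bound on this exponent, we obtain a lower bound at every order.

**Theorem 7.** *Assume $d\ge2$ and $1\le m\le n/2$, and let $K\subseteq\mathbb R^N$ be closed and semialgebraic. Assume that the set of regular $h\in\mathbb R_d[x]^m$ with a facial reformulation over $K$ of order $r$ and multiplier exponent $\kappa$ is not null. Then*

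$$N^2\binom{N+r}{r}\ \ge\ 81^{-d(2\kappa+1)}\,m^2\binom{n-m+d}{d}^2. \tag{3}$$

*Proof.* See Section 6. □

**Corollary 8.** *Fix $d\ge2$ and $\kappa$, and let $1\le m\le n/2$. For almost every regular $h$, the facial reformulations over $\mathbb R^N_+$ with multiplier exponent $\kappa$ satisfy the following.*

(a) *For each fixed order $r$, $N=\Omega\big((mn^d)^{2/(r+2)}\big)$.*

(b) *For all orders $r\ge4$, the size is $\Omega\big((mn^d)^{4/3}\big)$.*

*Proof.* As before, (3) holds for all pairs $(N,r)$ outside one null set, and (a) follows. If $r\ge4$, the size $D$ is at least $N^4/24$. The left side of (3) is then at most $\sqrt{24}\,D^{3/2}$, which gives (b). □

## 4 A procedure for lowering the order

The constructions split each equation into pieces whose squares have low degree in a set of auxiliary monomials. For a set $\mathcal M$ of monomials, let $\langle\mathcal M\rangle^k$ be the span of the products of $k$ elements of $\mathcal M$.

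**Lemma 9.** *Let $r\ge4$. Let $\mathcal M$ be a finite set of monomials that contains $1,x_1,\dots,x_n$ and is closed under taking divisors. Assume that, for a finite index set $\mathcal B$ and $i=1,\dots,m$,*

$$h_i=\sum_{\beta\in\mathcal B}\mu_\beta h_{i\beta},\qquad \mu_\beta\in\mathcal M,\quad h_{i\beta}\in\langle\mathcal M\rangle^{r-1},\quad h_{i\beta}^2\in\langle\mathcal M\rangle^{r}.$$

*Then $h$ has a facial reformulation of order $r$ and multiplier exponent $1$ over $\mathbb R^N_+$, where $N=|\mathcal M|-1+2m|\mathcal B|$.*

*Proof.* For each $\mu\in\mathcal M$ of degree at least two, introduce a variable $y_\mu$ and fix a factorization $\mu=x_{l(\mu)}\mu'$. For the other $\mu\in\mathcal M$, let $y_\mu$ stand for $\mu$ itself. Let each $t_{i\beta}$ be the difference of two new variables.

Choose polynomials $G_{i\beta}(y)$ and $H_{i\beta}(y)$, of degrees at most $r-1$ and $r$, that become $h_{i\beta}$ and $h_{i\beta}^2$ under the substitution $y_\mu=\mu(x)$. Put

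$$F_1=\sum_{\deg\mu\ge2}(y_\mu-x_{l(\mu)}y_{\mu'})^2,$$

$$F_2=\sum_{i,\beta}\big(t_{i\beta}^2-2t_{i\beta}G_{i\beta}+H_{i\beta}\big)+\sum_i\Big(\sum_\beta y_{\mu_\beta}t_{i\beta}\Big)^2.$$

Both have degree at most $r$. The equation $F_1=0$ says that $y_\mu=\mu(x)$ for all $\mu$. On that set $F_2$ equals

$$\Sigma=\sum_{i,\beta}(t_{i\beta}-h_{i\beta})^2+\sum_i\Big(\sum_\beta\mu_\beta t_{i\beta}\Big)^2.$$

This is non-negative, and it vanishes exactly when $t_{i\beta}=h_{i\beta}(x)$ for all $i,\beta$ and $h(x)=0$. So $F_1,F_2$ is a facial reformulation.

On a bounded set, induction on the degree gives $|y_\mu-\mu(x)|=O(\sqrt{F_1})$, and hence $|F_2-\Sigma|=O(\sqrt{F_1})$. Also $h_i=\sum_\beta\mu_\beta t_{i\beta}-\sum_\beta\mu_\beta(t_{i\beta}-h_{i\beta})$, so $|h|^2=O(\Sigma)$. Thus, for some constants $C_1,C_2$,

$$|h|^2\le C_1F_2+2C_2\sqrt{F_1}\le C_1F_2+C_2^2\varepsilon^{-1}F_1+\varepsilon.$$

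This is (2) with exponent $1$. □

**Theorem 10.** *Fix $d\ge2$ and $r\ge4$, and let $1\le m\le n$. Every $h\in\mathbb R_d[x]^m$ has facial reformulations of order $r$ and multiplier exponent $1$ over $\mathbb R^N_+$ with*

(a) *$N=O\big((mn^{2a})^{1/(a+1)}\big)$, if $r=2d-a$ and $1\le a<d$;*

(b) *$N=O\big(n^{\lceil(2d+2)/(r+2)\rceil}\big)$;*

(c) *$N=O\big(n^{\lceil 2d/(r+2)\rceil}\big)$, if $m=1$.*

*Proof.* (a) Put $x_0=1$ and $k=\lceil(mn^{a-1})^{1/(a+1)}\rceil\le n$. Split $\{0,\dots,n\}$ into $O(n/k)$ blocks of size at most $k$. Let $\mathcal M$ consist of the $x_j$ and of the products $x_jx_{j'}$ with $j,j'$ in the same block.

Write each monomial of degree at most $d$ as $x_{j_1}\cdots x_{j_d}$ with $0\le j_1\le\dots\le j_d$. Define its type to be the list of the blocks that contain $j_1,\dots,j_a$. Let $h_{i\beta}$ collect the terms of $h_i$ of type $\beta$, and take $\mu_\beta=1$.

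The product of two monomials of the same type is a product of $a+2(d-a)=r$ elements of $\mathcal M$. Since also $d\le r-1$, Lemma 9 applies. It gives $N=O(nk+m(n/k)^a)$, which is the stated bound.

(b), (c) Let $j$ be the exponent in the statement, let $\mathcal M$ consist of all monomials of degree at most $j$, and put $\ell=\min\{d,\lfloor rj/2\rfloor\}$. Then $d-\ell\le j-1$ in case (b), and $d-\ell\le j$ in case (c). Write

$$h_i=\sum_{|\beta|\le d-\ell}x^\beta h_{i\beta},\qquad\deg h_{i\beta}\le\ell.$$

Since $2\ell\le rj$ and $\ell\le(r-1)j$, Lemma 9 gives $N=O(n^j+mn^{d-\ell})=O(n^j)$. □

The splitting in (b) and (c) is in the spirit of the polynomial evaluation scheme of Paterson and Stockmeyer [11].

**Remark 11.** For bounded $S_h$, these constructions give exact conic programs. Every point of $S_h$ then has a lift with $e^{\mathrm T}z\le R$, for some fixed $R$. Append a slack variable to $z$, and place the constraint $F_0=(e^{\mathrm T}z-R)^2(1+e^{\mathrm T}z)^{r-2}$ first.

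By homogenization, each $Y$ in the completely positive cone is a finite non-negative combination of point evaluations and of evaluations of the degree-$r$ part at non-zero points of the orthant. The equation $Y(F_0)=0$ excludes terms of the second kind. By (i), the equations $Y(F_i)=0$ then force the points to satisfy $F_0=F_1=F_2=0$. So (1) is the convex hull of the evaluations at the solutions.

Finally, $\mathbb R_d[x]\subseteq\langle\mathcal M\rangle^r$ in each case. Hence every objective of degree at most $d$ is a linear function of $Y$.

## 5 Examples

### 5.1 Quadratic equations over an arbitrary cone

Burer and Dong [7] treat quadratic constraints at order two by replacing the orthant with second-order or semidefinite cones. For $d=r=2$ and $m\le n/2$, Theorem 3(b) shows that a facial reformulation of a generic regular system needs $\Omega(mn)$ variables, whichever fixed set $K$ is used.

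When $K$ is free to be chosen, this is sharp for every such $m$. Write $h_i=x^{\mathrm T}(Q_ix+c_i)-\gamma_i$ and take

$$K=\{(x,v_1,\dots,v_m,t):x\ge0,\ t_i=x^{\mathrm T}v_i,\ i=1,\dots,m\}.$$

Then $F_1=\sum_i\big(|v_i-Q_ix-c_i|^2+(t_i-\gamma_i)^2\big)$ is a facial reformulation with $N=n+mn+m$.

### 5.2 Systems of $\lfloor n/2\rfloor$ equations

Theorems 3 and 10 give the following bounds on the least $N$ over the orthant, for almost every regular system. The upper bounds assume $r\ge4$. Nothing is assumed about the multipliers.

| Order $r$ | Lower bound | Upper bound |
|---|---|---|
| $2d$ | $n$ | $n$ |
| $2d-1$ | $\Omega(n^{4/3})$ | $O(n^{3/2})$ |
| $2d-a$, $\ 1\le a<d$ | $\Omega(n^{2-2/(a+2)})$ | $O(n^{2-1/(a+1)})$ |
| $d$ or $d-1$ | $\Omega(n^2)$ | $O(n^2)$ |

For $d\ge5$, order $d-1$ gives size $\Theta(n^{2d-2})$. So the restriction $r\ge d$ in Corollary 4(b) is needed.

### 5.3 A single equation

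Let $m=1$, let $d$ be divisible by three, and fix a multiplier exponent $\kappa\ge1$. By Corollary 8 and Theorem 10(c), the least size among orders $r\ge4$ is $\Theta(n^{4d/3})$ for almost every regular $h$, and order four attains it. For a sextic this is $n^8$, against $n^{12}$ for squaring.

### 5.4 Bounded domains

The system $h_1=(e^{\mathrm T}x)^d-n^d$, $h_i=x_i-1$ for $i=2,\dots,m$, is regular at $x=e$. For every nearby system, the leading form of $h_1$ is positive on $\mathbb R^n_+\setminus\{0\}$, so $S_h$ is bounded. The lower bounds therefore apply to systems with no zeros at infinity.

## 6 Proofs of Theorem 3 and Theorem 7

We use standard facts about semialgebraic sets [4]: the Tarski–Seidenberg theorem, the existence of semialgebraic selections, and the fact that a semialgebraic set with empty interior is null.

### 6.1 Three lemmas

The first lemma says that the inner products of polynomial maps of bounded degree span a large space. Its constant does not depend on the number of variables.

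**Lemma 12.** *Let $\mathcal X$ be a $k$-dimensional space of polynomial maps $\mathbb R^p\to\mathbb R^N$ of degree at most $J$. Then*

$$\dim\operatorname{span}\{X\cdot X':X,X'\in\mathcal X\}\ \ge\ \frac{k^2}{81^JN^2}.$$

*Proof.* Let $u,v$ be independent standard Gaussian vectors in $\mathbb R^p$. Take a basis of $\mathcal X$ that is orthonormal for $\mathbb E[X(u)\cdot X'(u)]$, and let $A(u)$ be the $N\times k$ matrix with these columns. The matrix $G(u)=A(u)^{\mathrm T}A(u)$ is positive semidefinite of rank at most $N$, and $\mathbb E\,G(u)=I_k$.

Let $D$ be the dimension in the statement. The entries of $G$ span a space of functions of dimension $D$, so the values of $G$ span a space of matrices of dimension $D$. Hence the positive semidefinite operator

$$\mathcal C:M\mapsto\mathbb E\big[\langle G(u),M\rangle\,G(u)\big]$$

has rank at most $D$. Its trace satisfies

$$\operatorname{tr}\mathcal C=\mathbb E\|G(u)\|_F^2\ge\mathbb E(\operatorname{tr}G(u))^2/N\ge k^2/N.$$

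Also $\operatorname{tr}\mathcal C^2=\mathbb E\,\sigma^2$, where

$$\sigma=\langle G(u),G(v)\rangle=\|A(u)A(v)^{\mathrm T}\|_F^2.$$

The function $\sigma$ has mean $k$, and it is a sum of squares of polynomials of degree at most $2J$ in $(u,v)$.

Gaussian hypercontractivity [8, Chapter 5] states that $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$ for every polynomial $f$ of degree at most $j$. So $\|f^2\|_{L^2}\le9^J\,\mathbb Ef^2$ for each of these squares, and the triangle inequality gives $\|\sigma\|_{L^2}\le9^Jk$. Therefore

$$D\ge\frac{(\operatorname{tr}\mathcal C)^2}{\operatorname{tr}\mathcal C^2}\ge\frac{k^2}{81^JN^2}.\qquad\square$$

For a map $f$ that is analytic near $0$, let $[f]_j$ be the homogeneous part of degree $j$ of its Taylor series.

**Lemma 13.** *Let $\psi$ be analytic near $0\in\mathbb R^p$, with values in $\mathbb R^N$, where $p\le N\le p^2$. For $1\le r\le j$, the space $V_{r,j}=\{[P\circ\psi]_j:P\in\mathbb R_r[z]\}$ satisfies*

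$$\dim V_{r,j}\le2^jp^r(N/p)^{j-r}.$$

*Proof.* The space lies in the span of the products $[\psi_{l_1}]_{j_1}\cdots[\psi_{l_t}]_{j_t}$ with $t\le r$, all $j_i\ge1$, and $j_1+\dots+j_t=j$. There are fewer than $2^j$ such tuples $(j_1,\dots,j_t)$.

Fix one. A factor of degree one lies in a space of dimension $p$. A factor of a given higher degree lies in a space of dimension at most $N$, and there are at most $j-t$ such factors. So the products for this tuple span at most $p^t(N/p)^{j-t}$ dimensions. Since $N/p\le p$, this bound is largest at $t=r$. □

The last lemma is a consequence of Puiseux's theorem with parameters [12]. We recall the argument.

**Lemma 14.** *Let $\Omega$ be a non-empty open box, and let $f:\Omega\times(0,\varepsilon_0)\to\mathbb R^l$ be semialgebraic. After shrinking $\Omega$ and $\varepsilon_0$, the map $f$ is analytic and has the following property. If a component of $f(\omega,\varepsilon)$ is $O(\varepsilon^\gamma)$ as $\varepsilon\downarrow0$ for every $\omega\in\Omega$, then so is each of its partial derivatives, of any order, with respect to $\omega$.*

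*Proof.* Consider one component $f$. It is continuous off the zero set of a non-zero polynomial, and it is a root of a non-zero square-free polynomial $P(\omega,\varepsilon,\cdot)$. Multiply the first polynomial by the leading coefficient and the discriminant of $P$. Write the product as $\varepsilon^k\delta(\omega,\varepsilon)$ with $\delta(\cdot,0)\not\equiv0$, and choose $\omega_0\in\Omega$ with $\delta(\omega_0,0)\ne0$.

Take a small complex polydisc around $(\omega_0,0)$ and remove $\{\varepsilon=0\}$. Over this set, the roots of $P$ form a finite unramified covering and are bounded by a power of $1/|\varepsilon|$. Hence, near $\omega_0$ and for small $\varepsilon>0$,

$$f(\omega,\varepsilon)=\sum_{j\ge j_0}f_j(\omega)\,\varepsilon^{j/q}$$

for some integers $j_0$ and $q\ge1$. The $f_j$ are analytic, and the series may be differentiated term by term.

Shrink the domain until every component has such an expansion. The bound $O(\varepsilon^\gamma)$ then says that $f_j\equiv0$ for $j<q\gamma$, and the claim follows. □

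### 6.2 Differentiating the certificate

Assume the hypotheses of Theorem 3 or of Theorem 7. Put $p=n-m$, so that $m\le p$ and $p\ge n/2$.

Choose $p$ of the coordinates of $x$ and call them $u$. Choose also a non-empty open box $U\subseteq\mathbb R^p$ with rational vertices, and positive integers $R$ and $C$. Call $F\in\mathbb R_r[z]$ *admissible* for $(h,\varepsilon)$ if

(A) $F\ge2|h|^2-\varepsilon$ on $K^R$;

(B) for every $u\in U$, $F$ has a zero in $K^R$ whose chosen coordinates equal $u$;

(C) in the case of Theorem 7 only, $\|F\|\le C\varepsilon^{-\kappa}$.

Let $\mathcal A$ be the set of those $h$ that have an admissible polynomial for every $\varepsilon\in(0,1)$. It is semialgebraic.

A regular $h$ with a reformulation as in the hypothesis belongs to $\mathcal A$ for one of these countably many choices. Indeed, by the implicit function theorem, the projection of $S_h$ to suitable coordinates $u$ has interior. It is the union over $R$ of the projections of $K_{s+1}\cap K^R$, so one of these contains a rational box $U$. Take twice the left side of (2), with $\varepsilon/2$ in place of $\varepsilon$. This polynomial satisfies (A) and (B). In the case of Theorem 7, it can be chosen to satisfy (C) for a suitable $C$.

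Thus one of the sets $\mathcal A$ is not null, and so it has an interior point $h^0$. Fix this choice, and put

$$T=\mathbb R_d[u]^m,\qquad L=\dim T=m\binom{p+d}{d}.$$

All the maps in the next proposition depend on $\varepsilon$. A *jet estimate* is a bound, as $\varepsilon\downarrow0$, that holds for each fixed partial derivative in $u$ (including order zero) at each fixed point, uniformly in $\xi,\zeta\in T$.

**Proposition 15.** *There is a non-empty open box $U'\subseteq U$ and, for all small $\varepsilon$, an analytic map $\psi:U'\to\mathbb R^N$ with the following properties.*

(i) *There are analytic maps $X_\xi:U'\to\mathbb R^N$, linear in $\xi\in T$, whose first $m$ components equal $\xi$, such that*
$$X_\xi\cdot X_\zeta=P_{\xi\zeta}\circ\psi+E_{\xi\zeta}. \tag{4}$$
*Here $P_{\xi\zeta}\in\mathbb R_r[z]$, and $E_{\xi\zeta}$ has the jet estimate $O(\varepsilon)\|\xi\|\|\zeta\|$.*

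(ii) *There are an analytic $m\times N$ matrix $A$ on $U'$, and $b_\xi\in\mathbb R_{r-1}[z]^N$ linear in $\xi$, such that*
$$\xi=A\,(b_\xi\circ\psi)+E'_\xi, \tag{5}$$
*where $E'_\xi$ has the jet estimate $O(\varepsilon^{1/2})\|\xi\|$.*

(iii) *In the case of Theorem 7, $X_\xi$ has the jet estimate $O(\varepsilon^{-\kappa/2})\|\xi\|$.*

*Proof.* **The value function.** Put $h_\theta(x)=h^0(x)+\theta(u)$, and let $\Theta\subseteq T$ be an open box on which $h_\theta\in\mathcal A$. Select a polynomial $F_\theta$ that is admissible for $(h_\theta,\varepsilon)$, semialgebraically in $(\theta,\varepsilon)$. Define

$$\Phi(\theta,z)=F_\theta(z)-|h_\theta(x)|^2.$$

For $u\in U$, the fibre of $K^R$ over $u$ is compact, non-empty, and independent of $\theta$. Select semialgebraically a minimizer $\psi(\theta,u)$ of $\Phi(\theta,\cdot)$ on this fibre. Let $g(\theta,u)$ be the minimum, and let $\nu(\theta,u)\in\mathbb R^m$ be the value of $h_\theta$ at the minimizer.

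By (B) and (A), $0\ge g\ge|\nu|^2-\varepsilon$. Hence

$$|g|\le\varepsilon,\qquad|\nu|\le\varepsilon^{1/2}.$$

Apply Lemma 14 to $(F_\theta,\psi,g,\nu)$, with $\omega=(\theta,u)$. After shrinking $\Theta$ and $U$, these maps are analytic. All derivatives of $g$ in $(\theta,u)$ are $O(\varepsilon)$, and those of $\nu$ are $O(\varepsilon^{1/2})$.

Fix $\theta_0\in\Theta$. From now on $\partial_\xi$ denotes the derivative in $\theta$, in the direction $\xi$, at $\theta_0$. We write $\psi$ for $\psi(\theta_0,\cdot)$.

**Its Hessian.** For fixed $u$ and $\varepsilon$, the function

$$\Delta(\theta,\theta')=\Phi(\theta,\psi(\theta',u))-g(\theta,u)$$

is non-negative and vanishes for $\theta=\theta'$. Let $Q_u$ be one half of its Hessian in $\theta$ at $(\theta_0,\theta_0)$. Then $Q_u$ is positive semidefinite, and direct differentiation gives

$$\xi(u)\cdot\zeta(u)+Q_u(\xi,\zeta)=\tfrac12(\partial_\xi\partial_\zeta F)(\psi(u))-\tfrac12\,\partial_\xi\partial_\zeta g. \tag{6}$$

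The gradient of $\Delta$ in $\theta$ vanishes along the diagonal. Differentiating this identity shows that $-2Q_u$ is the mixed Hessian of $\Delta$ in $\theta$ and $\theta'$.

Since $\theta'$ enters only through $\psi(\theta',u)$, we get $Q_u(\cdot,\zeta)=0$ whenever $\partial_\zeta\psi=0$. The $p$ chosen coordinates of $\psi(\theta,u)$ do not depend on $\theta$. Therefore

$$\operatorname{rank}Q_u\le N-p\le N-m. \tag{7}$$

We can also compute the mixed Hessian. Put $b_\xi=\nabla_z(\partial_\xi F)$. We have $\partial_\xi\Phi=\partial_\xi F-2\,\xi(u)\cdot h_{\theta_0}$, and the derivative of $\theta'\mapsto h_{\theta_0}(\psi(\theta',u))$ in the direction $\zeta$ is $\partial_\zeta\nu-\zeta(u)$. It follows that

$$\xi(u)\cdot\zeta(u)+Q_u(\xi,\zeta)=-\tfrac12\,b_\xi(\psi(u))\cdot\partial_\zeta\psi+\xi(u)\cdot\partial_\zeta\nu. \tag{8}$$

**Identity (4).** By (7), we can select linear maps $Z(u):T\to\mathbb R^{N-m}$ with $Q_u(\xi,\zeta)=Z(u)\xi\cdot Z(u)\zeta$, semialgebraically in $(u,\varepsilon)$. Put $X_\xi(u)=(\xi(u),Z(u)\xi)$. Then (6) is (4), with the required estimate for $E_{\xi\zeta}=-\frac12\partial_\xi\partial_\zeta g$.

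Under (C), Lemma 14 shows that the coefficients of $\partial_\xi\partial_\zeta F$ are $O(\varepsilon^{-\kappa})\|\xi\|\|\zeta\|$. Since $|\psi|\le R$, equation (6) then gives $Z(u)=O(\varepsilon^{-\kappa/2})$ for each $u$.

**Identity (5).** Let $B(u):T\to\mathbb R^N$ be the map $\xi\mapsto b_\xi(\psi(u))$, and let $\mathrm{ev}_u$ be the map $\xi\mapsto\xi(u)$. For $\xi\in\ker B(u)$, equation (8) gives $|\xi(u)|^2\le\xi(u)\cdot\partial_\xi\nu$. Hence

$$|\xi(u)|\le|\partial_\xi\nu|=O(\varepsilon^{1/2})\|\xi\|.$$

Let $B(u)^+$ be the pseudoinverse, so that $\Pi(u)=I-B(u)^+B(u)$ is the orthogonal projection onto $\ker B(u)$. Put

$$A(u)=\mathrm{ev}_u\,B(u)^+,\qquad E'_\xi(u)=\mathrm{ev}_u\,\Pi(u)\xi.$$

Then (5) holds, and $E'_\xi(u)=O(\varepsilon^{1/2})\|\xi\|$ for each $u$.

Finally, apply Lemma 14 to the semialgebraic maps $Z$, $A$ and $E'$, with $\omega=u$. On a smaller box $U'$ they are analytic, and their pointwise bounds become jet estimates. □

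For the rest of the section, translate $u$ so that $0\in U'$, and take coefficient norms in the new coordinates. This changes only the constants in the estimates.

### 6.3 Proof of Theorem 3

If $N>m(p+d)/(2d)$, then $N\ge mn/(4d)$ and both conclusions hold. So assume $N\le m(p+d)/(2d)$. Then $p\le N\le p^2$, and

$$N\binom{p+d-1}{d-1}=\frac{Nd}{p+d}\binom{p+d}{d}\le\frac L2. \tag{9}$$

The left side is the number of Taylor coefficients of degree less than $d$ of a map $\mathbb R^p\to\mathbb R^N$.

**(a)** Let $T_\varepsilon$ consist of the $\xi\in T$ for which $X_\xi$ has no Taylor terms of degree less than $d$ at $0$. By (9), $\dim T_\varepsilon\ge k$, where $k=\lceil L/2\rceil$.

For $\xi\in T_\varepsilon$, the first $m$ components of $[X_\xi]_d$ equal $\xi$, so $\|[X_\xi]_d\|\ge\|\xi\|$. We can therefore choose $\xi_1,\dots,\xi_k\in T_\varepsilon$, of norm at most one, such that the maps $[X_{\xi_i}]_d$ are orthonormal. The terms of degree $2d$ in (4) give

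$$\operatorname{dist}\big([X_{\xi_i}]_d\cdot[X_{\xi_j}]_d,\ V_{r,2d}\big)=O(\varepsilon),$$

where $V_{r,2d}$ is the space of Lemma 13.

Let $\varepsilon\downarrow0$ along a sequence on which the $k$ orthonormal maps converge, and on which the subspaces $V_{r,2d}$ have constant dimension and converge. In the limit we obtain $k$ linearly independent polynomial maps $\mathbb R^p\to\mathbb R^N$ of degree $d$. By Lemma 13, their inner products lie in a space of dimension at most $4^dp^{2d-2a}N^a$. Lemma 12 yields

$$\frac{L^2}{4\cdot81^dN^2}\le4^dp^{2d-2a}N^a.$$

Since $L\ge mp^d/d!$, this gives

$$N^{a+2}\ge\frac{m^2p^{2a}}{4\cdot324^d\,(d!)^2}.$$

As $p\ge n/2$, part (a) follows.

**(b)** Let $T'_\varepsilon$ consist of the $\xi\in T$ for which $b_\xi\circ\psi$ has no Taylor terms of degree less than $d$ at $0$. By (9), $\dim T'_\varepsilon\ge L/2$. For $\xi\in T'_\varepsilon$, the terms of degree at most $d$ in (5) give

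$$\big\|\xi-A(0)[b_\xi\circ\psi]_d\big\|=O(\varepsilon^{1/2})\|\xi\|.$$

So for small $\varepsilon$, the linear map $\xi\mapsto A(0)[b_\xi\circ\psi]_d$ is injective on $T'_\varepsilon$. Since $r\le d$, it takes values in $(V_{d-1,d})^m$. Lemma 13 gives

$$\frac{mp^d}{2\,d!}\le\frac L2\le m\,2^dp^{d-2}N.$$

Thus $N\ge p^2/(2^{d+1}d!)$. As $p^2\ge mn/2$, part (b) follows. □

### 6.4 Proof of Theorem 7

Put $J=d(2\kappa+1)$ and $\rho=\varepsilon^{1/(4d)}$. For an analytic map $f$, let $f^\rho$ be the Taylor polynomial of degree $2J$ of $u\mapsto f(\rho u)$ at $0$.

The first $m$ components of $X_\xi$ equal $\xi$, so $\|X_\xi^\rho\|\ge\rho^d\|\xi\|$. Choose a basis $\xi_1,\dots,\xi_L$ of $T$ for which the maps $X_{\xi_i}^\rho$ are orthonormal. Then $\|\xi_i\|\le\rho^{-d}$.

By Proposition 15(iii), the coefficients of $X^\rho_{\xi_i}$ of degree greater than $J$ are

$$O\big(\rho^{J+1-d}\varepsilon^{-\kappa/2}\big)=O(\rho).$$

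By (4), the truncation of $X^\rho_{\xi_i}\cdot X^\rho_{\xi_j}$ to degree $2J$ lies within $O(\varepsilon\rho^{-2d})=O(\varepsilon^{1/2})$ of the subspace

$$\{(P\circ\psi)^\rho:P\in\mathbb R_r[z]\},$$

which has dimension at most $\binom{N+r}{r}$.

Pass to a limit as in Section 6.3. We obtain $L$ linearly independent polynomial maps $\mathbb R^p\to\mathbb R^N$ of degree at most $J$. Their inner products have degree at most $2J$, so truncation does not change them, and they lie in a space of dimension at most $\binom{N+r}{r}$. Lemma 12 gives

$$\binom{N+r}{r}\ge\frac{L^2}{81^JN^2},$$

which is (3). □

## 7 What remains open

For $d<r<2d$, the bounds on the number of variables in Section 5.2 do not match. We also do not know whether Corollary 8 holds without a bound on the multiplier exponent. By (3), for fixed $d$, improving on it by a positive power of $n$ would require $\kappa=\Omega(\log n)$.

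All our lower bounds concern Definition 1, in which the original variables are kept and the constraints are nested. They do not cover arbitrary linear images of arbitrary affine sections of the cone. The size bounds count all entries of the tensor, so they do not apply to sparse moment cones, although the bounds on the number of variables still do.

## References

[1] M. Anthony, E. Boros, Y. Crama, and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Math. Program.*, 162:115–144, 2017.

[2] N. Arima, S. Kim, and M. Kojima. A quadratically constrained quadratic optimization model for completely positive cone programming. *SIAM J. Optim.*, 23:2320–2340, 2013.

[3] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3:128–151, 2019.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

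[5] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. *J. Eur. Math. Soc.*, DOI 10.4171/JEMS/1509, 2024.

[6] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120:479–495, 2009.

[7] S. Burer and H. Dong. Representing quadratically constrained quadratic programs as generalized copositive programs. *Oper. Res. Lett.*, 40:203–206, 2012.

[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[9] S. Kim, M. Kojima, and K.-C. Toh. A geometrical analysis of a class of nonconvex conic programs for convex conic reformulations of quadratic and polynomial optimization problems. arXiv:1901.02179, 2019.

[10] O. Kuryatnikova, J. C. Vera, and L. F. Zuluaga. The copositive way to obtain certificates of non-negativity over general semialgebraic sets. arXiv:1909.06689, version of April 2021.

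[11] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2:60–66, 1973.

[12] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*, 32:555–560, 1984.

[13] J. Peña, J. C. Vera, and L. F. Zuluaga. Exploiting equalities in polynomial programming. *Oper. Res. Lett.*, 36:223–228, 2008.

[14] J. Peña, J. C. Vera, and L. F. Zuluaga. Positive polynomials on unbounded equality-constrained domains. Preprint, April 2011.

[15] J. Peña, J. C. Vera, and L. F. Zuluaga. Completely positive reformulations for polynomial optimization. *Math. Program.*, 151:405–431, 2015.

[16] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2:26–44, 2018.

[17] E. Silberberg. A revision of comparative statics methodology in economics, or, how to do comparative statics on the back of an envelope. *J. Econom. Theory*, 7:159–172, 1974.
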